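\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ring}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Price of Polynomial Time for Deep ReLU Networks:\\ An Optimal Convex Program and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well ReLU networks with bounded weight decay and unlimited width can be learned in polynomial time when the input dimension, or the filter size, is a constant $d$. For two layers, known convex programs attain the statistically optimal rate. We show that this stops at three layers, and we find the rate that replaces it. We first give a linear program, built from hyperplane arrangements, that learns networks of every depth from $n$ samples with squared error $O((\log n/n)^{4/(d+4)})$ under every input distribution. We then prove that no polynomial-time algorithm improves the exponent $4/(d+4)$, even for three layers and uniform inputs. The lower bound holds under the decisional NTRU assumption, and for four or more layers also under Learning with Errors. A global minimizer of the training problem has error $O(n^{-1/2})$ in every dimension. Deep networks therefore suffer from a curse of dimensionality that is purely computational. The main step constructs functions on a grid that have small Fourier $\ell_1$ norm and are pseudorandom modulo one.
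\end{abstract}

\section{Introduction}
Two-layer ReLU networks with weight decay can be trained to global optimality by a convex program. The program has polynomial size when the input dimension is fixed (Pilanci \& Ergen, 2020) or, for a convolutional network (CNN), when the filter size is fixed (Ergen \& Pilanci, 2021a). Global optimality is valuable because it brings a statistical guarantee. Least squares over norm-bounded networks of any fixed depth has error $O(n^{-1/2})$, whatever the width and the dimension (Golowich et al., 2018). The question left by the convex approach is whether such a guarantee is available in polynomial time for deep networks, by an exact reformulation, a relaxation, or any other method. We answer it by finding the optimal polynomial-time exponent.

Bach (2017) raised the corresponding question for two layers in high dimension. Cryptographic lower bounds for learning networks (Kearns \& Valiant, 1994; Klivans \& Sherstov, 2009; Daniely \& Vardi, 2021; Song et al., 2021; Chen et al., 2022) let the dimension grow. So do the tradeoffs between samples and time of Daniely et al.\ (2013) and the hardness of weight decay training of Wang \& Pilanci (2023). These results leave room for algorithms whose polynomial degree depends on $d$, which is how the convex programs behave. The hardness results in fixed dimension of Froese \& Hertrich (2023) and Lee (2026) restrict the number of neurons and do not bound prediction error. For approximation and function spaces of norm-bounded deep networks, see E \& Wojtowytsch (2020), Jiao et al.\ (2023) and Nakhleh \& Nowak (2026).

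\medskip\noindent\textbf{Our contributions:}
\begin{itemize}
\item We give one linear program that learns norm-bounded networks at the rate $(\log n/n)^{4/(d+4)}$. Neither the program nor the constant depends on the depth, the width or the input distribution (Theorem~\ref{thm:upper}). It extends to CNNs with average pooling (Theorem~\ref{thm:cnn}).
\item Our main result is that, under a lattice assumption, this exponent is optimal among all polynomial-time algorithms, for every $d$ and every depth $L\ge3$ (Theorem~\ref{thm:main}). The algorithm may output any predictor.
\item On random labels, we determine the largest lower bound on the optimal weight norm that any tractable relaxation can certify, up to a factor $n^{\epsilon}$ (Corollary~\ref{cor:cert}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case squared error for fixed $d$, up to factors $n^{o(1)}$. The first row is known.}
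\label{tab:rates}
\begin{tabular}{lcc}
\toprule
 & Unlimited time & Polynomial time\\
\midrule
Two layers & $n^{-(d+3)/(2d+3)}$ & $n^{-(d+3)/(2d+3)}$\\
Three or more layers & at most $n^{-1/2}$ & $n^{-4/(d+4)}$ (Theorems~\ref{thm:upper} and~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation and preliminaries:} Let $\Omega=[0,1]^d$, $\tilde x=(x,1)$, $(t)_+=\max\{t,0\}$ and $\e(t)=\exp(2\pi \mathrm{i}t)$. An $L$-layer network is a scalar function
\[
f(x)=W_L\big(\cdots(W_2(W_1\tilde x)_+)_+\cdots\big)_+
\]
with arbitrary hidden widths. Let $\F_L$ be the uniform closure on $\Omega$ of the networks with weight decay $\sum_l\|W_l\|_F^2\le L$. After rescaling the layers, this constraint is equivalent to $\prod_l\|W_l\|_F\le1$. Other budgets give multiples of $\F_L$, and we write
\[
R_L(f)=\inf\{t>0: f\in t\F_L\}.
\]

We observe $n\ge2$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\Omega\times[-1,1]$, where $x$ has law $\mu$ and $\E[y\mid x]=f(x)$ for some $f\in\F_L$. The \emph{risk} of a predictor $\hat f$ is $\E\|\hat f-f\|_{L^2(\mu)}^2$. A \emph{polynomial-time learner} is a randomized algorithm that receives the sample and a point $x$ and returns $\hat f(x)$ in time polynomial in $n$. The degree may depend on $d$ and $L$ in any way. Algorithms and circuits read real numbers through their binary digits. The constants $c,C>0$ may change from line to line and depend only on parameters that are held fixed.

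\medskip\noindent\textbf{Prior work (Ergen \& Pilanci, 2021a):} For $L=2$, norm-constrained least squares attains the minimax rate in Table~\ref{tab:rates} (Parhi \& Nowak, 2023; Yang \& Zhou, 2024), and the convex reformulation computes it in polynomial time. Ergen and Pilanci also treat a three-layer CNN in which each second-layer unit is fed by a single filter, and they propose deeper networks as a direction for research. Their later work on parallel three-layer networks fixes the width of each subnetwork (Ergen \& Pilanci, 2021b). Our lower bound concerns standard networks in which every layer may be wide, so it does not conflict with these results.

\subsection{Hyperplane arrangements and gates}
Let $X\in\R^{n\times(d+1)}$ have rows $\tilde x_i^T$. An \emph{arrangement matrix} is a diagonal matrix $\operatorname{diag}(\mathbf 1[Xw\ge0])$ with $w\in\R^{d+1}$. There are $O(n^d)$ of them, and they can be listed in polynomial time (Edelsbrunner et al., 1986). A \emph{gate of order $J$} is a product of at most $J$ arrangement matrices. For example, the samples in a simplex are selected by a gate of order $d+1$.

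For each gate $D$, choose an orthogonal basis of the column space of $DX$ whose vectors have lengths in $[1,2]$. For rational data, Gram--Schmidt gives a rational one. Let $\mathcal B_J$ be the union of these bases. It has $O(n^{dJ})$ elements. If $\Pi_D$ is the orthogonal projection onto the column space of $DX$, then
\begin{equation}\label{eq:proj}
\|\Pi_Dv\|_2\le\sqrt{d+1}\,\max_{b\in\mathcal B_J}|b^Tv|\qquad\text{for all }v\in\R^n.
\end{equation}

\subsection{Lattice assumptions}
Two families of distributions, indexed by $\kappa$, are \emph{indistinguishable} if circuits of size polynomial in $\kappa$ tell them apart with advantage only $\kappa^{-\omega(1)}$. For $\kappa$ a power of two, let $\ring=\Z[Z]/(Z^\kappa+1)$ and $\ring_q=\ring/q\ring$. The $\ell_1$ norm of the coefficient vector is submultiplicative on $\ring$.

\begin{assumption}[Decisional NTRU]\label{as:ntru}
There are moduli $q=q(\kappa)$ with $(\log\kappa)^3\le\log q\le\kappa$ and distributions of pairs $(\mathsf f,\mathsf g)\in\ring^2$ with the following properties. The coefficients of $\mathsf f$ and $\mathsf g$ are bounded by a polynomial in $\kappa$, the element $\mathsf f$ is a unit modulo $q$, and $\mathsf h=\mathsf g\mathsf f^{-1}\bmod q$ is indistinguishable from a uniform element of $\ring_q$.
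\end{assumption}

This is the decision problem behind the cryptosystem of Hoffstein et al.\ (1998), in the form used by L\'opez-Alt et al.\ (2012). A quasi-polynomial modulus is enough for us. The attacks on large moduli of Albrecht et al.\ (2016) and Kirchner \& Fouque (2017) reach polynomial time only when $\log q$ is at least about $\sqrt\kappa$.

\begin{assumption}[Learning with Errors]\label{as:lwe}
For every constant $C$ there are polynomially bounded moduli $q\ge\kappa^C$ and distributions on $\Z\cap[-\kappa,\kappa]$ with the following property. Draw the entries of $s\in\Z^\kappa$ and the errors $e_i$ independently from that distribution, and draw $a_i\in\Z_q^\kappa$ uniformly. Then any polynomial number of pairs $(a_i,\,a_i^Ts+e_i\bmod q)$ is indistinguishable from uniform.
\end{assumption}

This is the assumption of Regev (2009), in the short-secret form of Applebaum et al.\ (2009).

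\section{A convex program for networks of any depth}
\subsection{Fully connected networks}
Take $J=d+1$ and consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{c_i,c_i'\in[-1,1]^{d+1}}\ &\max_{b\in\mathcal B_J}|b^T(z-y)|\\
\text{s.t. }\ &z_i=\tilde x_i^T(c_i-c_i'),\quad \tilde x_i^T(c_i-c_j)\ge0,\quad \tilde x_i^T(c_i'-c_j')\ge0\quad\forall i,j\le n,
\end{aligned}
\end{equation}
where the data have first been rounded to accuracy $1/n$. A solution defines the predictor
\begin{equation}\label{eq:pred}
\hat f(x)=\max_i\tilde x^Tc_i-\max_i\tilde x^Tc_i'.
\end{equation}

\begin{theorem}\label{thm:upper}
For fixed $d$, the program \eqref{eq:lp} can be solved in time polynomial in $n$. For every depth $L$, every $f\in\F_L$ and every input distribution, the predictor \eqref{eq:pred} has risk at most $C(\log n/n)^{4/(d+4)}$, where $C$ depends only on $d$.
\end{theorem}

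\noindent\textbf{Interpreting the program:} The constraints keep one consequence of weight decay: the network is a difference of two convex functions with bounded slopes. The objective resembles the dual constraint of the two-layer convex programs. It asks that the residual have small correlation with every gated linear unit.

Regression with differences of convex functions was studied by Siahkamari et al.\ (2020). We avoid least squares because it is suboptimal for convex regression when $d\ge5$ (Kur et al., 2024). Kur \& Putterman (2022) used tests on simplices to obtain an efficient optimal estimator for convex regression, and minimizing a multiscale norm of the residual goes back to Nemirovski (2000). Theorem~\ref{thm:upper} combines these ideas. Its proof is in Appendix~\ref{app:upper}.

\subsection{CNNs with average pooling}
Now let sample $i$ consist of $K$ patches $x_{i1},\dots,x_{iK}\in\Omega$ with an arbitrary joint law. A CNN with first-layer filters of size $d$, any number of $1\times1$ convolutional layers, and global average pooling computes $K^{-1}\sum_kf(x_{ik})$. Suppose that this is the conditional mean of $y_i$, with $f\in\F_L$. We apply \eqref{eq:lp} to the $nK$ patches, replacing $z-y$ by the vector whose $(i,k)$ entry is $K^{-1}\sum_{k'}z_{ik'}-y_i$. We predict by averaging \eqref{eq:pred} over the patches.

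\begin{theorem}\label{thm:cnn}
Let $d\ge5$. For a suitable gate order $J=J(d)$, this program is solvable in time polynomial in $n$ and $K$. The expected squared error of the pooled predictor is at most $C(\log(nK)/n)^{4/(d+4)}$, where $C$ depends only on $d$.
\end{theorem}

\section{Lower bounds for three or more layers}
The program \eqref{eq:lp} discards almost all of the structure of a network. Our main result says that no efficient method can use the discarded structure to improve the exponent.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\epsilon>0$. Suppose that $L\ge3$ and Assumption~\ref{as:ntru} holds, or that $L\ge4$ and Assumption~\ref{as:lwe} holds. Then for every polynomial-time learner and all large $n$ there is $f\in\F_L$ on which the learner has risk at least
\[
n^{-\frac4{d+4}-\epsilon}.
\]
This holds with $x$ uniform on $\Omega$ and $y\in\{-1,1\}$.
\end{theorem}

\begin{remark}
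A global minimizer reaches risk $\delta$ with $O(\delta^{-2})$ samples, while a polynomial-time learner needs $\delta^{-(d+4)/4+o(1)}$. The gap is polynomial for every $d\ge5$. For $3\times3$ color filters, $d=27$, and the two exponents are $2$ and $7.75$. Taking all patches equal shows that the exponent in Theorem~\ref{thm:cnn} is optimal too.
\end{remark}

The same construction limits every tractable relaxation of the training problem. Divide $\Omega$ into $n=m^d$ equal cubes with centers $x_j$. Take labels $y_j=\cos(2\pi\theta_j)$, with $\theta_j$ independent and uniform in $[0,1)$, and let
\[
p_L^*=\min\{R_L(f): f(x_j)=y_j\text{ for all }j\}.
\]
The corresponding value of the weight decay penalty is $L(p_L^*)^{2/L}$.

\begin{corollary}\label{cor:cert}
Under the hypotheses of Theorem~\ref{thm:main}, there is an integer $B\ge2$ such that the following hold as $m\to\infty$ through powers of $B$.
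\begin{enumerate}
\item[(a)] $p_L^*\ge c\sqrt n$ with probability at least $0.9$.
\item[(b)] A linear program of polynomial size always gives a lower bound on $p_L^*$, and this bound is at least $cn^{2/d}$ with probability $1-o(1)$.
\item[(c)] Any polynomial-time algorithm that gives a lower bound on $p_L^*$ for all labels returns at most $n^{2/d+\epsilon}$ with probability $1-o(1)$.
\end{enumerate}
\end{corollary}

At three layers, both results rest on a statement that does not mention networks. For $g:\Z_m^d\to\mathbb C$ let
\[
\hat g(\omega)=m^{-d}\sum_jg(j)\,\e(-\omega^Tj/m),\qquad \|g\|_{\mathrm A}=\sum_{\omega\in\Z_m^d}|\hat g(\omega)|.
\]
Fourier inversion and Parseval's identity give $\|g\|_\infty\le\|g\|_{\mathrm A}\le m^{d/2}\|g\|_\infty$.

\begin{theorem}\label{thm:prg}
Suppose that Assumption~\ref{as:ntru} holds, and fix $d\ge1$ and $\gamma\in(0,1)$. There is an integer $B\ge2$ such that, for every fixed $C_1\ge1$ and all large powers $m$ of $B$, some random function $g:\Z_m^d\to\R$ has these properties.
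\begin{enumerate}
\item[(a)] No circuit of size $m^{C_1}$ distinguishes the table $(g(j)\bmod1)_j$ from independent uniform entries with advantage greater than $m^{-C_1}$.
\item[(b)] $\|g\|_{\mathrm A}\le m^\gamma$ always.
\end{enumerate}
\end{theorem}

By (b), one hidden layer computes $g$ at cost about $m^2$, which is the cost of a single wave of frequency $m$. A second hidden layer applies the cosine. By (a), the result looks like an arbitrary function on the grid. The sharp exponent comes from the fact that the \emph{entire} table is pseudorandom.

\section{Proof of the main result (Theorem~\ref{thm:main})}
We work under Assumption~\ref{as:ntru}; the case of Assumption~\ref{as:lwe} is in Appendix~\ref{app:lwe}. Sections~\ref{sec:phases}--\ref{sec:fourier} prove Theorem~\ref{thm:prg}.

Our starting point is the pseudorandom function of Banerjee et al.\ (2012), which rounds a subset product of ring elements and can be evaluated through discrete logarithms. Its exponents are bits. To obtain a small Fourier norm we need exponents in a large base, and hence many powers of the same secret. We handle these by adapting the ``D\'ej\`a Q'' hybrid argument for composite-order groups (Chase \& Meiklejohn, 2014; Wee, 2016). The NTRU assumption takes the place of subgroup hiding, in the spirit of the lossiness argument in Peikert (2016).

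\subsection{The phases}\label{sec:phases}
Linnik's theorem states that the least prime congruent to $1$ modulo $k$ is $k^{O(1)}$. Apply it with $k=2\kappa r$ for each prime $r\le\kappa$. A given prime $\ell$ arises from at most $\log_2\ell$ values of $r$. So there is an absolute constant $C_0$ such that, for large $\kappa$, we have a set $\mathcal P$ of primes with
\begin{equation}\label{eq:primes}
\sqrt\kappa\le|\mathcal P|\le\kappa,\qquad \ell\equiv1\pmod{2\kappa}\ \text{ and }\ \ell\le\kappa^{C_0}\quad\text{for all }\ell\in\mathcal P.
\end{equation}

Choose $B$ with $(3+\ln B)^d\le B^{\gamma/2}$. Let $m$ be a large power of $B$, and set $N=m^d$ and $t=d\log_Bm$. Let $\kappa$ be the largest power of two with $\kappa^{C_0+2}\le m^{\gamma/2}$. Then $m$ and $\kappa$ are polynomially related. Let $\Lambda=\kappa^{O(1)}$ bound $\|\mathsf f\|_1$ and $\|\mathsf g\|_1$, and put $\epsilon_0=m^{-C_1}/(15N)$.

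We need an auxiliary prime $p$. Since $Z^\kappa+1$ is irreducible and $\mathsf f\ne0$, multiplication by $\mathsf f$ has a nonzero determinant, of absolute value at most $\Lambda^\kappa$. Hence $\mathsf f$ is a unit modulo all but at most $\kappa^2$ primes. Averaging over the first $\lceil\kappa^2/\epsilon_0\rceil$ primes above $\epsilon_0^{-2}$, we can fix a prime $p$ with
\begin{equation}\label{eq:p}
\epsilon_0^{-2}\le p\le m^{O(1)},\qquad \Pr[\mathsf f\text{ is not a unit modulo }p]\le\epsilon_0.
\end{equation}
Finally let $S=\lceil t\kappa p\Lambda/\epsilon_0\rceil$ and $M=(2\kappa S)^{tB}$. Since $t=O(\log\kappa)$,
\begin{equation}\label{eq:M}
M=\exp(O(\log^2\kappa)),\qquad M/q=\kappa^{-\omega(1)}.
\end{equation}

A grid point $j\in\{0,\dots,m-1\}^d$ has $t$ digits in base $B$. Let $\nu_1(j),\dots,\nu_t(j)\in\{1,\dots,B\}$ be these digits increased by one. For a tuple $s=(s_1,\dots,s_t)$ of ring elements write $s^j=\prod_is_i^{\nu_i(j)}$. Let $[z]$ denote the constant coefficient of $z\in\R[Z]/(Z^\kappa+1)$.

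Draw the coefficients of $u\in\R[Z]/(Z^\kappa+1)$ uniformly from $[0,1)$, those of $s\in\ring^t$ uniformly from $\{0,\dots,S-1\}$, and each $\eta_j$ uniformly from $[0,1/p)$, all independently. The phases are
\begin{equation}\label{eq:theta}
\theta_j=[u\,s^j]+\eta_j\pmod1.
\end{equation}

\subsection{The phases are pseudorandom}
For $0\le k\le2N$, let $H_k$ be the law of the vector with entries
\[
[u\,s^j]+\frac1p\sum_{l=1}^k[r_l\,v_l^j]+\eta_j\pmod1,
\]
where the $r_l\in\ring_p$ and $v_l\in\ring_p^t$ are independent and uniform. Thus $H_0$ is the law of $\theta$.

We pass from $H_k$ to $H_{k+1}$ by changing only the first term. We use the following fact repeatedly. Because of $\eta$, moving every entry by at most $\tau$, in a way that does not depend on $\eta$, changes the law by at most $Np\tau$ in total variation. By \eqref{eq:M}, this is below $\epsilon_0$ whenever $\tau=m^{O(1)}M/q$.

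\begin{enumerate}
\item Replace $[us^j]$ by $[(u+r/p)s^j]$, with $r$ uniform in $\ring_p$. The law is unchanged, because $u$ is uniform modulo $\ring$.

\item Replace $u$ by $\mathsf h/q$, where $\mathsf h=\lfloor qu\rfloor$ coefficientwise. Then $\mathsf h$ is uniform in $\ring_q$. Each entry moves by at most $\|s^j\|_1/q\le M/q$.

\item Replace $\mathsf h$ by $\mathsf g\mathsf f^{-1}\bmod q$. Given $\mathsf h$, the digits that the circuit reads can be sampled in polynomial time with exponentially small error. By Assumption~\ref{as:ntru}, the acceptance probability changes by at most $\epsilon_0$.

\item Draw $z\in\ring^t$ with coefficients uniform in $\{0,\dots,p-1\}$, and replace $s$ by $s+\mathsf fz$. Given all other variables, this shifts a uniform distribution on a box of side $S$. The total variation cost is at most $\sum_i\|\mathsf fz_i\|_1/S\le\epsilon_0$. The first term is now
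\[
\frac1q[\mathsf h(s+\mathsf fz)^j]+\frac1p[r(s+\mathsf fz)^j].
\]

\item Replace $[\mathsf h(s+\mathsf fz)^j]$ by $[\mathsf hs^j]$. Exchanging the at most $tB$ factors one at a time gives $(s+\mathsf fz)^j-s^j=\mathsf fw_j$, with $w_j\in\ring$ and $\|w_j\|_1\le tBM$. Since $\mathsf h\mathsf f\equiv\mathsf g\pmod q$, each entry moves modulo one by at most $|[\mathsf gw_j]|/q\le\Lambda tBM/q$.

\item The vector now depends on $z$ only through $v=s+\mathsf fz\bmod p$. If $\mathsf f$ is a unit modulo $p$, then $v$ is uniform in $\ring_p^t$ given $\mathsf f,\mathsf g,s,r$. Replace $v$ by an independent uniform tuple. By \eqref{eq:p}, this costs at most $\epsilon_0$.

\item The first term is now $[\mathsf hs^j]/q+[rv^j]/p$, which can again be sampled from $\mathsf h$ alone. Make $\mathsf h$ uniform, as in step 3.

\item Replace $\mathsf h/q$ by $u$, as in step 2. The result is $H_{k+1}$.
\end{enumerate}
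So a circuit of size $m^{C_1}$ distinguishes $H_0$ from $H_{2N}$ with advantage at most $14N\epsilon_0$.

It remains to compare $H_{2N}$ with the uniform law. The pairing $(r,z)\mapsto[rz]$ is nondegenerate modulo $p$. For nonzero $a\in\Z_p^N$, averaging over $r$ therefore gives
\[
\E\,\e\Big(\frac1p\sum_ja_j[rv^j]\Big)=\Pr\Big[\sum_ja_jv^j=0\text{ in }\ring_p\Big]\le\frac{tB}p\le p^{-1/2}.
\]
For the first inequality, map $\ring_p$ onto one of its residue fields and apply the Schwartz--Zippel lemma. The polynomial has degree at most $tB$, and it is nonzero because distinct $j$ give distinct monomials.

Thus all nontrivial Fourier coefficients of the law of $(\sum_{l\le2N}[r_lv_l^j])_j\in\Z_p^N$ are at most $p^{-N}$. By Parseval's identity, this law is within $p^{-N/2}\le\epsilon_0$ of uniform. A uniform element of $p^{-1}\Z_p^N$ plus $\eta$ is uniform modulo one, and remains so after adding the independent vector $([us^j])_j$. The total advantage is at most $15N\epsilon_0=m^{-C_1}$.

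\subsection{The phases have a lift of small Fourier norm}\label{sec:fourier}
\begin{lemma}\label{lem:digits}
For any real $\alpha_1,\dots,\alpha_t$, the function $j\mapsto\e(\sum_i\alpha_i\nu_i(j))$ on $\Z_m^d$ has $\|\cdot\|_{\mathrm A}$ norm at most $(3+\ln B)^t\le m^{\gamma/2}$.
\end{lemma}
\begin{proof}
The norm is multiplicative over the $d$ coordinates, so for the first bound we may assume $d=1$. Number the digits from the least significant. Let $V(\alpha)=|B^{-1}\sum_{a=0}^{B-1}\e(a\alpha)|$. From $V(\alpha)\le\min\{1,(2B\operatorname{dist}(\alpha,\Z))^{-1}\}$ we get
\[
\sum_{a=0}^{B-1}V(\alpha+a/B)\le3+\ln B\qquad\text{for all }\alpha.
\]
The Fourier coefficient at $\omega$ has modulus $\prod_{i=1}^tV(\alpha_i-\omega B^{i-1-t})$. The leading digit of $\omega$ affects only the factor $i=1$, and shifts its argument through all multiples of $1/B$. Summing over that digit replaces this factor by at most $3+\ln B$. Repeat with the next digit.
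\end{proof}

Fix any outcome of $u,s,\eta$. Let $Q=\prod_{\ell\in\mathcal P}\ell$. By \eqref{eq:primes} and \eqref{eq:M}, $Q\ge2^{\sqrt\kappa}\ge NM$. Round the coefficients of $u$ to multiples of $1/Q$ and use the Chinese remainder theorem. This gives $u_\ell\in\ring$ with
\[
\theta_j\equiv\sum_{\ell\in\mathcal P}\frac{[u_\ell s^j]}{\ell}+g_0(j)\pmod1,\qquad |g_0(j)|\le\frac MQ+\frac1p\le\frac2N.
\]
In particular $\|g_0\|_{\mathrm A}\le2$.

Since $\ell\equiv1\pmod{2\kappa}$, the polynomial $Z^\kappa+1$ has $\kappa$ distinct roots $\zeta$ modulo $\ell$. They satisfy $\sum_\zeta\zeta^k=0$ for $0<k<\kappa$, so $[z]\equiv\kappa^{-1}\sum_\zeta z(\zeta)\pmod\ell$ for all $z\in\ring$. Define
\[
g_{\ell,\zeta}(j)=\frac1\ell\Big(\kappa^{-1}u_\ell(\zeta)\prod_is_i(\zeta)^{\nu_i(j)}\bmod\ell\Big)\in[0,1),\qquad g=g_0+\sum_{\ell,\zeta}g_{\ell,\zeta}.
\]
Then $g(j)\equiv\theta_j\pmod1$.

If some $s_i(\zeta)$ vanishes modulo $\ell$, then $g_{\ell,\zeta}=0$, because all exponents are positive. Otherwise let $\lambda_i$ be the discrete logarithm of $s_i(\zeta)$ to a fixed primitive root. Then $g_{\ell,\zeta}(j)=\Phi(\sum_i\lambda_i\nu_i(j))$ for a function $\Phi:\Z_{\ell-1}\to[0,1)$. The Fourier coefficients of $\Phi$ have absolute sum at most $\sqrt\ell$, and each character of $\Z_{\ell-1}$ yields a function covered by Lemma~\ref{lem:digits}. Hence
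\[
\|g\|_{\mathrm A}\le2+\kappa^2\cdot\kappa^{C_0/2}\cdot m^{\gamma/2}\le m^\gamma.
\]
This proves Theorem~\ref{thm:prg}.

\subsection{From phases to a three-layer network}\label{sec:net}
We use three elementary rules, proved in Appendix~\ref{app:rules}. The last is a form of the classical Fourier bound of Barron (1993) and Breiman (1993).

\begin{lemma}\label{lem:rules}
With constants depending only on $d$ and $L$:
\begin{enumerate}
\item[(i)] For $L\ge2$, $R_{L+1}(f)\le2R_L(f)$ and $R_L(f_1+\dots+f_k)\le k^{L/2}\max_iR_L(f_i)$.
\item[(ii)] Let $\varphi\in C^2(\R)$ satisfy $|\varphi|,|\varphi'|,|\varphi''|\le1$. If $L\ge1$, $\|G\|_\infty\le A$, $R_L(G)\le\Gamma$ and $1\le A\le\Gamma$, then $R_{L+1}(\varphi\circ G)\le CA\Gamma$.
\item[(iii)] If $G(x)=\sum_{\omega\in\Z^d}G_\omega\e(\omega^Tx)$ is real, then $R_2(G)\le C\sum_\omega|G_\omega|(1+\|\omega\|_2)^2$.
\end{enumerate}
\end{lemma}

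Cell $j$ of the grid is $\{x:mx-j\in[0,1)^d\}$, and its \emph{core} is $\{x:mx-j\in[\frac14,\frac34]^d\}$. Fix a smooth $\psi:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[\frac14,\frac34]^d$. The function
\begin{equation}\label{eq:G}
G(x)=\sum_jg(j)\psi(mx-j)
\end{equation}
equals $g(j)$ on the core of cell $j$. Its Fourier coefficients are $\hat g(\omega\bmod m)\hat\psi(\omega/m)$, where $\hat\psi$ is the Fourier transform on $\R^d$. Since $\hat\psi$ decays faster than any power, rule (iii) gives $R_2(G)\le Cm^2\|g\|_{\mathrm A}$. Thus
\begin{equation}\label{eq:Gbounds}
\|G\|_\infty\le Cm^\gamma,\qquad R_2(G)\le Cm^{2+\gamma}.
\end{equation}

Outside the cores, $G\bmod1$ is not determined by $\theta$, so we cut that region away. Let $\beta$ be the $1$-periodic $C^2$ function with $\beta(\tau)=\frac\pi2\big(1-(1-16(\tau-\frac12)^2)_+^3\big)$ on $[0,1]$. Then $\chi(x)=\prod_{k=1}^d\cos\beta(mx_k)$ vanishes outside the cores and equals one at the cell centers. For an arbitrary phase vector $\theta$ define
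\[
F_\theta(x)=\cos(2\pi\theta_j)\,\chi(x)\qquad\text{for }x\text{ in cell }j.
\]
For the phases \eqref{eq:theta}, the product formula for cosines gives
\[
F_\theta(x)=\cos(2\pi G(x))\,\chi(x)=2^{-d}\sum_{\sigma\in\{\pm1\}^d}\cos\Big(2\pi G(x)+\sum_k\sigma_k\beta(mx_k)\Big).
\]
Rule (ii), applied to the affine function $mx_k$, gives $R_2(\beta(mx_k))\le Cm^2$. So each argument of the cosine satisfies the bounds \eqref{eq:Gbounds}. Rules (ii) and (i) now give, for every fixed $L\ge3$,
\begin{equation}\label{eq:cost}
R_L(F_\theta)\le Cm^{2+2\gamma}.
\end{equation}

\subsection{The risk bound}\label{sec:risk}
We may assume $\epsilon<1$. Take $\gamma=\epsilon/3$. Let $m$ be the least power of $B$ with $m^{d+4}\ge n$, and put $a=m^{-2-3\gamma}$ and $f_\theta=aF_\theta$. Draw $x$ uniformly and $y\in\{-1,1\}$ with mean $f_\theta(x)$. We may clip the learner's predictions to $[-1,1]$. Let $\operatorname{risk}(\theta)$ denote its risk.

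First let $\theta$ be truly uniform. Adding $\frac12$ to $\theta_j$ preserves this law and negates $f_\theta$ on cell $j$. The two resulting laws of the sample have Kullback--Leibler divergence at most $4na^2m^{-d}\le4m^{-6\gamma}$. For large $m$ their total variation distance is therefore at most $\frac12$. Now $(w-b)^2+(w+b)^2\ge2b^2$ for all real $w,b$. Hence, at any query $x$ in cell $j$, the expected squared error averaged over the two hypotheses is at least $f_\theta(x)^2/2$. Integrating over $x$ and $\theta$ gives
\begin{equation}\label{eq:bayes}
\E_\theta\operatorname{risk}(\theta)\ge\frac{a^2}4\int_\Omega\chi^2=ca^2,
\end{equation}
where $c>0$ depends only on $d$.

Consider the following test on $\theta$. It simulates the sample, runs the learner at a fresh uniform point $x$, and accepts with probability $(\hat f(x)-f_\theta(x))^2/4$. This is a randomized circuit of size $m^{O(1)}$. Up to exponentially small rounding error, it accepts with probability $\operatorname{risk}(\theta)/4$.

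Apply Theorem~\ref{thm:prg} with $C_1\ge11$ large enough to cover this circuit. Since $m^{-C_1}=o(a^2)$, the bound \eqref{eq:bayes} holds with $c/2$ in place of $c$ for the phases \eqref{eq:theta}. For all of these phases, \eqref{eq:cost} gives $f_\theta\in\F_L$ when $m$ is large. Some member of $\F_L$ therefore has risk at least $ca^2/2$. Since $m\le Bn^{1/(d+4)}$, this exceeds $n^{-4/(d+4)-\epsilon}$ for large $n$. \qed

\medskip
For fixed $n$, the clipped risk is continuous in $f$ for the uniform norm. The hard target can therefore be taken to be a finite network.

\section{Concluding remarks}
In fixed dimension, convex optimization learns two-layer networks with no statistical loss. From three layers on, under the NTRU assumption, the best polynomial-time exponent is $4/(d+4)$, and a linear program attains it. This is also the minimax exponent for arbitrary functions with bounded second derivatives. In the worst case, then, efficient algorithms gain no more from weight decay on a deep network than they would from a bound on curvature.

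The lower bounds are conditional, and it is open whether Learning with Errors suffices at three layers. For $d\le4$ we determine the polynomial-time exponent, but the bound $n^{-1/2}$ is too weak to exhibit a gap. Finally, our program has $n^{O(d^2)}$ constraints, and we do not know whether its rate can be reached in time $C(d)\,n^{O(1)}$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item M. Albrecht, S. Bai, L. Ducas. A subfield lattice attack on overstretched NTRU assumptions. CRYPTO, 2016.
\item B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.
\item S. Arya, G. da Fonseca, D. Mount. On the combinatorial complexity of approximating polytopes. Discrete Comput. Geom., 2017.
\item F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
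\item A. Banerjee, C. Peikert, A. Rosen. Pseudorandom functions and lattices. EUROCRYPT, 2012.
\item A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
\item L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. IEEE Trans. Inf. Theory, 1993.
\item E. Bronshtein. $\epsilon$-entropy of convex sets and functions. Siberian Math. J., 1976.
\item M. Chase, S. Meiklejohn. D\'ej\`a Q: Using dual systems to revisit $q$-type assumptions. EUROCRYPT, 2014.
\item S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.
\item A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.
\item A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
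\item W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.
\item H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. SIAM J. Comput., 1986.
\item T. Ergen, M. Pilanci. Implicit convex regularizers of CNN architectures: Convex optimization of two- and three-layer networks in polynomial time. ICLR, 2021a. arXiv:2006.14798.
\item T. Ergen, M. Pilanci. Global optimality beyond two layers: Training deep ReLU networks via convex programs. ICML, 2021b.
\item V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. NeurIPS, 2023.
\item N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
\item J. Hoffstein, J. Pipher, J. Silverman. NTRU: A ring-based public key cryptosystem. ANTS, 1998.
\item Y. Jiao, Y. Wang, Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. Appl. Comput. Harmon. Anal., 2023.
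\item M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. J. ACM, 1994.
\item P. Kirchner, P.-A. Fouque. Revisiting lattice attacks on overstretched NTRU parameters. EUROCRYPT, 2017.
\item A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. J. Comput. Syst. Sci., 2009.
\item G. Kur, F. Gao, A. Guntuboyina, B. Sen. Convex regression in multidimensions: Suboptimality of least squares estimators. Ann. Statist., 2024.
\item G. Kur, E. Putterman. An efficient minimax optimal estimator for multivariate convex regression. COLT, 2022.
\item S. Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.
\item A. L\'opez-Alt, E. Tromer, V. Vaikuntanathan. On-the-fly multiparty computation on the cloud via multikey fully homomorphic encryption. STOC, 2012.
\item J. Nakhleh, R. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
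\item A. Nemirovski. Topics in non-parametric statistics. Saint-Flour lecture notes, 2000.
\item R. Parhi, R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. IEEE Trans. Inf. Theory, 2023.
\item C. Peikert. A decade of lattice cryptography. Found. Trends Theor. Comput. Sci., 2016.
\item M. Pilanci, T. Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. ICML, 2020.
\item O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
\item A. Siahkamari, A. Gangrade, B. Kulis, V. Saligrama. Piecewise linear regression via a difference of convex functions. ICML, 2020.
\item M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
\item Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. arXiv:2311.10972, 2023.
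\item H. Wee. D\'ej\`a Q: Encore! Un petit IBE. TCC, 2016.
\item Y. Yang, D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. JMLR, 2024.
\item L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. ICML, 2018.
\end{list}}

\appendix
\section{Appendix}
In Sections~\ref{app:dc}--\ref{app:cnn}, all constants depend only on $d$.

\subsection{Networks as differences of convex functions}\label{app:dc}
For a nonempty compact set $U\subset\R^{d+1}$ let $\phi_U(x)=\max_{c\in U}c^T\tilde x$. The next lemma tracks norms in the standard representation of a network as a difference of such functions (see Zhang et al., 2018).

\begin{lemma}\label{lem:dc}
Every $f\in\F_L$ equals $\phi_U-\phi_{U'}$ on $\Omega$, for some $U,U'$ in the Euclidean unit ball.
\end{lemma}
\begin{proof}
Let $\rho_1$ be the vector of row norms of $W_1$, and let $\rho_l=|W_l|\rho_{l-1}$, with entrywise absolute values. We claim that unit $i$ of layer $l$ has such a representation in the ball of radius $\rho_{l,i}$. An affine function $w^T\tilde x$ is represented by $\{w\}$ and $\{0\}$. The identity
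\[
(\phi_U-\phi_{U'})_+=\phi_{U\cup U'}-\phi_{U'}
\]
shows that ReLU does not increase the radius. A linear combination is represented by weighted Minkowski sums, with $U$ and $U'$ exchanged for negative weights. This proves the claim. Since $\|\rho_l\|_2\le\|W_l\|_F\|\rho_{l-1}\|_2$, the output has radius at most one. Limits of networks are covered by compactness in the Hausdorff metric.
\end{proof}

\subsection{Covering by simplices}
The following lemma is a version for functions of coverings by Macbeath regions; compare Arya et al.\ (2017). We give a direct proof.

\begin{lemma}\label{lem:cover}
Let $h=\phi_1-\phi_2$, where $\phi_1,\phi_2$ are convex and $2\sqrt d$-Lipschitz on $\R^d$. For each $\delta\in(0,1]$ there is a family $\T_\delta$ of closed simplices covering $\Omega$ such that:
\begin{enumerate}
\item[(i)] on each $T\in\T_\delta$, $|h-\ell_T|\le\delta$ for some affine function $\ell_T$;
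\item[(ii)] each $T\in\T_\delta$ meets at most $C$ members of $\T_\delta$ and, if $\delta\le\frac12$, at most $C$ members of $\T_{2\delta}$;
\item[(iii)] $|\T_\delta|\le C\delta^{-d/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(x)=\phi_1(x)+\phi_2(x)+\frac12\|x\|_2^2$ and
\[
M_\delta(x)=\{v:\phi(x+v)+\phi(x-v)-2\phi(x)\le\delta\}.
\]
This is a symmetric convex body that lies between the balls of radii $c\delta$ and $\sqrt\delta$. By convexity, $M_\delta(x)\subset M_{2\delta}(x)\subset2M_\delta(x)$. Let $\|\cdot\|_x$ be the norm with unit ball $M_\delta(x)$.

\emph{The norms vary slowly.} Fix a subgradient $w_x$ of $\phi$ at $x$, and let $\Psi_x(v)=\phi(x+v)-\phi(x)-w_x^Tv\ge0$. Then $\Psi_x\le\delta$ on $M_\delta(x)$, so $\Psi_x\le\delta/2$ on $\frac12M_\delta(x)$. If $\|z-x\|_x\le\frac14$ and $\|v\|_x\le\frac14$, the second difference of $\phi$ at $z$ with step $v$ is at most $\Psi_x(z-x+v)+\Psi_x(z-x-v)\le\delta$. Thus $\|\cdot\|_z\le4\|\cdot\|_x$. If $\|z-x\|_x\le\frac1{16}$, then $\|x-z\|_z\le\frac14$ and we may exchange the two points. Therefore
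\begin{equation}\label{eq:slow}
\|z-x\|_x\le\tfrac1{16}\quad\Longrightarrow\quad\tfrac14\|\cdot\|_x\le\|\cdot\|_z\le4\|\cdot\|_x.
\end{equation}

\emph{Construction and (i).} Put $\rho=d^{-3/2}/16$. By John's theorem there is a simplex $T(x)$ with
\[
x+\rho M_\delta(x)\subset T(x)\subset x+\tfrac1{16}M_\delta(x).
\]
While some $x\in\Omega$ is uncovered, add $T(x)$ to $\T_\delta$. The centers are $c\rho\delta$-separated, so the process ends. On $T(x)$, each $\phi_i$ exceeds a fixed tangent at $x$ by an amount in $[0,\delta]$. This gives (i).

\emph{Proof of (ii).} Suppose that $T(x)$ meets a simplex of $\T_\delta$ or $\T_{2\delta}$ with center $x'$. Apply \eqref{eq:slow} twice at a common point, and use the comparison of $M_\delta$ with $M_{2\delta}$. The norms attached to the two simplices then agree within a factor $32$, so $\|x'-x\|_x\le3$. By the greedy construction, two such centers from the same family are at distance at least $\rho/32$ in $\|\cdot\|_x$. Comparing volumes bounds their number by $C$.

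\emph{Proof of (iii).} By \eqref{eq:slow}, $\int_Tdz/\vol M_\delta(z)\ge c$ for each $T\in\T_\delta$. All simplices lie in $\Omega'=[-1,2]^d$, so (ii) gives
\begin{equation}\label{eq:count}
|\T_\delta|\le C\int_{\Omega'}\frac{dz}{\vol M_\delta(z)}.
\end{equation}
Consider the set of approximate subgradients
\[
P(z)=\{w:\phi(z+v)\ge\phi(z)+w^Tv-\delta\text{ for all }v\}.
\]
It is convex, contains $w_z$, and is bounded uniformly over $z\in\Omega'$. If $\|v\|_z=1$, then $\Psi_z(v)+\Psi_z(-v)=\delta$. After a change of sign we may assume $\Psi_z(v)\ge\delta/2$. By convexity and nonnegativity, $\Psi_z(\tau v)\ge(\tau-1)\delta/2$ for all real $\tau$. The Hahn--Banach theorem extends this affine minorant from the line to $\R^d$. We obtain $w\in P(z)$ with $(w-w_z)^Tv=\delta/2$.

Hence $P(z)-P(z)$ contains $\frac\delta2M_\delta(z)^\circ$, where $\circ$ denotes the polar body. The Rogers--Shephard inequality gives $\vol(P-P)\le C\vol P$. John's theorem gives $\vol M\cdot\vol M^\circ\ge c$ for symmetric convex bodies $M$. Together they yield
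\[
\frac1{\vol M_\delta(z)}\le C\delta^{-d}\vol P(z).
\]
Finally, if $w\in P(z)$ and $w'\in P(z')$, then $(w-w')^T(z-z')\ge-2\delta$. So $z+w=z'+w'$ implies $\|z-z'\|_2^2\le2\delta$. In the coordinates $(z,z+w)$, the set $\{(z,w):z\in\Omega',\,w\in P(z)\}$ thus has a bounded second coordinate and fibers of diameter at most $\sqrt{2\delta}$. Its volume $\int_{\Omega'}\vol P(z)\,dz$ is at most $C\delta^{d/2}$. Substituting in \eqref{eq:count} proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The program is a rational linear program of polynomial size, which gives the running time. We work with the rounded data. The functions $f$ and $\hat f$ are bounded and Lipschitz, so rounding the query changes the risk by only $O(1/n)$.

\emph{Training error.} Given the inputs, the variables $\xi_i=y_i-f(x_i)$ are independent and bounded, with means $O(1/n)$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$,
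\[
\max_{b\in\mathcal B_J}|b^T\xi|\le C\sqrt{\log n}.
\]
By Lemma~\ref{lem:dc}, the values $z_i=f(x_i)$ are feasible in \eqref{eq:lp}: take $c_i\in U$ and $c_i'\in U'$ to be maximizers at $x_i$. At the optimal solution, the constraints give $z_i=\hat f(x_i)$. Let $h=\hat f-f$ and $\mathbf h=(h(x_i))_i$. Optimality, the triangle inequality and \eqref{eq:proj} give
\[
\|\Pi_D\mathbf h\|_2^2\le C\log n\qquad\text{for every gate }D.
\]

Apply Lemma~\ref{lem:cover} to $h$. Let $T\in\T_\delta$ contain $n_T$ samples, and let $D$ be its gate. By (i), $D\mathbf h$ is within $\delta\sqrt{n_T}$ of the column space of $DX$. Hence $\|D\mathbf h\|_2^2\le C\log n+n_T\delta^2$. By (ii), $\sum_Tn_T\le Cn$. Summing over $T$ and using (iii),
\begin{equation}\label{eq:emp}
\frac1n\|\mathbf h\|_2^2\le C\Big(\frac{\delta^{-d/2}\log n}n+\delta^2\Big).
\end{equation}

\emph{Test error.} Uniformly bounded and uniformly Lipschitz convex functions on $\Omega$ have a $\delta$-net in the uniform norm of size $\exp(C\delta^{-d/2})$ (Bronshtein, 1976). The same therefore holds for the class of all possible functions $h$. For a fixed bounded $h_0$, the multiplicative Chernoff bound gives
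\[
\Pr\Big[\frac1n\sum_ih_0(x_i)^2\le\frac12\|h_0\|_{L^2(\mu)}^2\Big]\le\exp\big(-cn\|h_0\|_{L^2(\mu)}^2\big).
\]
A union bound over the net shows that, with probability at least $1-1/n$,
\begin{equation}\label{eq:pop}
\|h\|_{L^2(\mu)}^2\le C\Big(\frac1n\|\mathbf h\|_2^2+\delta^2+\frac{\delta^{-d/2}+\log n}n\Big).
\end{equation}
Take $\delta=(\log n/n)^{2/(d+4)}$ in \eqref{eq:emp} and \eqref{eq:pop}. The exceptional events add $O(1/n)$ to the risk. \qed

\subsection{Proof of Theorem~\ref{thm:cnn}}\label{app:cnn}
The program has size polynomial in $nK$. Put $\lambda=\sqrt{\log(nK)/n}$. We may assume $\lambda\le1$, since the error is bounded. Let $h=\hat f-f$, and identify functions with their vectors of values on the $nK$ patches. Define $w\in\R^{nK}$ by $w_{ik}=K^{-1}\sum_{k'}h(x_{ik'})$. Then $\langle w,h\rangle=\|w\|_2^2$, and the pooled training error is $\|w\|_2^2/(nK)$.

Every $b\in\mathcal B_J$ satisfies $\sum_i(\sum_kb_{ik})^2\le4K$. The argument of Section~\ref{app:upper} therefore gives, with probability at least $1-1/n$,
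\begin{equation}\label{eq:wgate}
\|\Pi_Dw\|_2\le C\lambda\sqrt{nK}\qquad\text{for every gate }D.
\end{equation}

For dyadic $\eta\le1$, order the family $\T_\eta$ of Lemma~\ref{lem:cover}. Let $h_\eta(x)=\ell_T(x)$, where $T$ is the first simplex that contains $x$. The indicator that $T$ is first is $I_T=\mathbf 1_T\prod_{T''<T}(1-\mathbf 1_{T''})$. For $\eta\le\frac12$ we thus have
\[
h_\eta-h_{2\eta}=\sum_{T\in\T_\eta}\sum_{T'\in\T_{2\eta}}(\ell_T-\ell_{T'})I_TI_{T'}\qquad\text{on }\Omega.
\]
Expand the products. By Lemma~\ref{lem:cover}(ii), each $T$ contributes at most $C$ nonzero terms $\pm(\ell_T-\ell_{T'})\mathbf 1_V$, where $V\subset T\cap T'$ is an intersection of at most $C$ simplices. Choose $J(d)$ so that every such $V$ is selected by a gate $D$. Each term then lies in the column space of $DX$ and is bounded by $3\eta$. If $n_T$ counts the patches in $T$, then \eqref{eq:wgate} and the Cauchy--Schwarz inequality give
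\[
|\langle w,h_\eta-h_{2\eta}\rangle|\le C\lambda\sqrt{nK}\,\eta\sum_{T\in\T_\eta}\sqrt{n_T}\le C\lambda nK\,\eta^{1-d/4}.
\]
In the same way $|\langle w,h_1\rangle|\le C\lambda nK$. Sum over dyadic $\eta$ down to a dyadic $\delta$. Since $d\ge5$, the finest scale dominates. Using $|h-h_\delta|\le\delta$, we get
\[
\|w\|_2^2\le C\lambda nK\,\delta^{1-d/4}+\delta\sqrt{nK}\,\|w\|_2.
\]
Hence $\|w\|_2^2/(nK)\le C(\lambda\delta^{1-d/4}+\delta^2)$. Taking $\delta$ within a factor two of $\lambda^{4/(d+4)}$ bounds this by $C\lambda^{8/(d+4)}$. Pooling does not increase uniform distances, so \eqref{eq:pop} holds for the pooled functions as well. This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rules}}\label{app:rules}
It suffices to treat finite networks and pass to uniform limits.

(i) The identity $f=(f)_+-(-f)_+$ adds a layer at the cost of a factor $\sqrt2\cdot\sqrt2$. If we place $k$ networks with unit-norm layers side by side and add their outputs, each layer has Frobenius norm $\sqrt k$.

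(ii) A network $\sum_ka_k(w_k^Tz)_+$ can be rescaled so that $|a_k|=\|w_k\|_2$ for all $k$. The product of its two Frobenius norms is then $\sum_k|a_k|\|w_k\|_2$. On $[-A,A]$, Taylor's formula reads
\[
\varphi(\tau)=\varphi(-A)+\varphi'(-A)(\tau+A)_++\int_{-A}^A\varphi''(b)(\tau-b)_+\,db.
\]
Riemann sums therefore approximate $\varphi\circ G$ by two-layer networks in $z=(G/\Gamma,1)$ with norm product at most $CA\Gamma$. The pair $z$ is computed by $L$ layers with norm product at most $2^{L/2}$. Compose the two networks and merge the adjacent linear maps. The claim follows because the Frobenius norm is submultiplicative.

(iii) By the same rescaling and the Cauchy--Schwarz inequality, $\F_2$ is the closed convex hull of the functions $\pm(w^T\tilde x)_+$ with $\|w\|_2\le1$. So $R_2$ is subadditive over uniformly convergent series. By (ii) with $L=1$, we have $R_2(\cos(2\pi\omega^Tx+b))\le C(1+\|\omega\|_2)^2$ for $|b|\le\pi$. Sum over the Fourier series. \qed

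\subsection{Four layers from Learning with Errors}\label{app:lwe}
With one more layer, we can use matrix products as in Banerjee et al.\ (2012). Let $m$ be a power of $B=2$, and put $N=m^d$ and $\kappa=\lfloor m^{\gamma/(3d)}\rfloor$. Given $C_1$, take $q\ge m^{C_1+1}N^2\kappa^{2d}$ in Assumption~\ref{as:lwe}. For $0\le i<m$ and $2\le k\le d$, draw uniform vectors $a_i\in\{0,\dots,q-1\}^\kappa$ and matrices $S_{k,i}\in\Z^{\kappa\times\kappa}$ with independent entries from the error distribution. With $\eta_j$ uniform in $[0,1/N)$, define
\[
\theta_j=\frac1q\big(a_{j_1}^TS_{2,j_2}\cdots S_{d,j_d}\big)_1+\eta_j\pmod1,
\]
where the subscript $1$ selects the first entry.

\emph{Pseudorandomness.} In hybrid $k$, replace the product of the first $k$ factors by independent uniform vectors $a_{j_1\dots j_k}^T$ modulo $q$. Hybrid $1$ is $\theta$, and hybrid $d$ is within $N^2/q$ of uniform. To pass from $k$ to $k+1$, add an independent error vector to each $a_{j_1\dots j_k}^TS_{k+1,j_{k+1}}$. This moves each phase by at most $\kappa^{2d}/q$, so it costs at most $N^2\kappa^{2d}/q$ in total variation. The $m\kappa$ columns of the matrices $S_{k+1,i}$ are independent secrets. Applying Assumption~\ref{as:lwe} to one column at a time makes all the noisy products uniform, which is hybrid $k+1$. For large $m$, the total advantage is at most $m^{-C_1}$.

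\emph{The network.} Expand the matrix product. Each entry of $a_i/q$ and of $S_{k,i}/\kappa$ is the cosine of an angle in $[0,\pi]$. So $\theta_j-\eta_j$ is congruent to a sum of $\kappa^{d-1}$ terms of the form $\kappa^{d-1}\prod_{k=1}^d\cos\alpha_k(j_k)$.

Extend each table $\alpha_k$ to a function of $x_k$ by the one-dimensional version of \eqref{eq:G}. The extension is a function of $mx_k$ with bounded $C^2$ norm, so it has $R_2\le Cm^2$ by Lemma~\ref{lem:rules}(ii). By the product formula for cosines and the same lemma, each product of $d$ cosines has $R_3\le Cm^2$. Also $\|\eta\|_{\mathrm A}\le1$, so the extension \eqref{eq:G} of $\eta$ has $R_2\le Cm^2$.

Adding all terms by Lemma~\ref{lem:rules}(i) gives a function $G$ that is congruent to $\theta_j$ on the core of cell $j$, with
\[
\|G\|_\infty\le C\kappa^{2d}\le Cm^\gamma,\qquad R_3(G)\le C\kappa^{3d}m^2\le Cm^{2+\gamma}.
\]
This is \eqref{eq:Gbounds} with one more layer. The rest of Sections~\ref{sec:net} and~\ref{sec:risk} now applies for $L\ge4$. \qed

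\subsection{Proof of Corollary~\ref{cor:cert}}
(a) For independent random signs $\sigma_j$, Theorem~1 of Golowich et al.\ (2018) gives $\E\sup_{f\in\F_L}\sum_j\sigma_jf(x_j)\le C\sqrt{Ln}$. The labels are independent, symmetric and bounded by one, so the same bound holds with $y_j$ in place of $\sigma_j$ by the contraction principle. Interpolation implies
\[
\sum_jy_j^2\le p_L^*\sup_{f\in\F_L}\sum_jy_jf(x_j).
\]
The left side is at least $n/4$ with probability $1-o(1)$. Markov's inequality for the supremum gives (a).

(b) Keep the constraints in the second line of \eqref{eq:lp}, impose $z=y$, and minimize $\lambda=\max_i\max\{\|c_i\|_\infty,\|c_i'\|_\infty\}$. By Lemma~\ref{lem:dc}, the optimum is at most $p_L^*$. Along an axis-parallel grid line, the second differences of a convex function with slopes in $[-\lambda,\lambda]$ sum to at most $2\lambda/m$. So the absolute second differences of the labels on that line sum to at most $4\lambda/m$. By the law of large numbers on disjoint triples, this sum is at least $cm$ with probability $1-o(1)$. Hence $\lambda\ge cm^2=cn^{2/d}$.

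(c) Take $\gamma=\min\{\epsilon,1\}/3$. At the cell centers, $F_\theta(x_j)=\cos(2\pi\theta_j)$. For the pseudorandom phases, \eqref{eq:cost} thus gives $p_L^*\le Cm^{2+2\gamma}\le n^{2/d+\epsilon}$, and the algorithm never exceeds this threshold. Checking whether it does is a polynomial-size test on $\theta$. Indeed, each phase has polynomially bounded density, so the required digits of the labels can be computed with exponentially small failure probability. For uniform phases, the algorithm therefore exceeds the threshold with probability $o(1)$. \qed

\end{document}
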